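\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Exact Range of Efficient Uncertainty Sizes in Distributionally
Robust Estimation of Overfitted Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet and Si (2019) showed that the best uncertainty size for the
Wasserstein robust estimator of one Gaussian precision matrix is of order
$1/n$. We study the same estimator for Gaussian mixtures with unrestricted
covariances, where the likelihood is unbounded. Fix the dimension and a true
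finite mixture, and fit any fixed number of components that is at least the
true number. We prove that a global minimizer puts weight $o_p(n^{-1/2})$ on
the spare components and estimates the others efficiently, provided that the
uncertainty size satisfies $\sqrt n\rho_n\to0$ and $\log(1/\rho_n)=o(n)$.
Both conditions are necessary for this to hold at every mixture. Thus $1/n$ is
efficient and $n^{-1/2}$ is not. With $\rho_n=e^{-\sqrt n}$, the number of
fitted components may grow at any rate $o(\sqrt n/\log n)$. The singularities
of the likelihood are what selects the model.
\end{abstract}

\section{Introduction}

The estimator of Nguyen, Kuhn and Mohajerin Esfahani \cite{NKE} maximizes the
worst-case Gaussian log-likelihood over a Wasserstein ball of radius $\rho_n$.
Blanchet and Si \cite{BS} proved that its Stein risk is minimized at
$\rho_n\sim\rho_*/n$, far below the size $n^{-1/2}$ at which the ball covers
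the truth. For a single Gaussian, however, maximum likelihood is already
efficient, and robustness can only improve a second-order term. The same
limitation holds for regular stochastic programs in general \cite{Lam}. This
leaves open what a small uncertainty size achieves when maximum likelihood
breaks down.

Gaussian mixtures are the classical example, and they present two
difficulties. First, the likelihood is unbounded, because a component can
collapse on a data point \cite{KW,Day}. The usual remedies constrain or
penalize the covariances \cite{Hathaway,TT,CT}. Second, the number of
components is rarely known, and a model with too many components is singular.
For maximum likelihood on a compact parameter set, the parameter rates of Ho
and Nguyen \cite{HN} are, up to logarithms, $n^{-1/8}$ with one spare
component and $n^{-1/12}$ with two; see \cite{MH} for refinements.

We show that one uncertainty size removes both difficulties, and we determine
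exactly which sizes do so. Our setting is a fixed dimension, a fixed true
finite mixture, and a global minimizer of the robust objective. For any fixed
number of fitted components that is at least the true number, and for
\begin{equation}\label{window}
\sqrt n\,\rho_n\to0,\qquad n^{-1}\log(1/\rho_n)\to0,
\end{equation}
the robust estimator agrees up to $o_p(n^{-1/2})$ with the efficient estimator
of an oracle who knows the true number. There is no penalty on the number of
components, no merging step, and no restriction on the parameters. Neither
condition in \eqref{window} can be relaxed. For very small sizes the number of
fitted components can be almost $\sqrt n$, so no bound on the true number is
needed.

The reason is that robustness caps the singularities of the likelihood without
removing them. A component that collapses on a suitable data point still earns
a log-likelihood reward of order $\log(1/\rho_n)$, and it needs only weight
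$1/n$ to do so. A component that is needed to describe the truth earns order
$n$. A spare component of ordinary width earns only $O_p((\log\log n)^2)$.
Under \eqref{window} the reward lies between these two values. Exactly the
spare components therefore collapse, and the reward acts as an information
criterion.

Several earlier results are close to ours. Tanaka and Takemura \cite{TT}
proved consistency in one dimension with scales bounded below by
$\exp(-n^{\delta})$, $0<\delta<1$. Chen and Tan \cite{CT} proved consistency
of a penalized multivariate estimator. Like these authors, we count sample
points in thin sets. Pointwise rates at or near $n^{-1/2}$ with an unknown
number of components are known for procedures that select the order or merge
components afterwards \cite{Keribin,HK,GHN}. Rousseau and Mengersen \cite{RM}
showed that suitable priors on the weights empty the spare components of a
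Bayesian mixture. Hartigan \cite{Hartigan} observed that light components far
in the tail make the likelihood ratio diverge, and our argument uses a
stronger effect of this kind. To our knowledge, it has not been shown before
that collapsing components make an overfitted estimator efficient, nor has the
range \eqref{window} been identified.

Section \ref{sec:main} defines the estimator and states the theorems. Section
\ref{sec:proofs} proves them from auxiliary results, whose proofs are in the
appendix.

\section{Basic Notions and Main Results}\label{sec:main}

Fix the dimension $d$ and let $\varphi(\cdot\,;\mu,\Sigma)$ be the normal
density on $\R^d$. Let $\cG_k$ be the set of lists
$G=(w_j,\mu_j,\Sigma_j)_{j\le k}$ with $w_j\ge0$, $\sum_jw_j=1$,
$\mu_j\in\R^d$ and $\Sigma_j\succ0$. Put
$f_G=\sum_jw_j\varphi(\cdot\,;\mu_j,\Sigma_j)$. The samples
$\xi_1,\dots,\xi_n$ are i.i.d.\ with density $f_0=f_{G_0}$, where $G_0$ has
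$k_0$ distinct components with positive weights. Their empirical measure is
$\Prob_n$.

Given $k\ge k_0$ and $\rho_n>0$, the distributionally robust estimator is
\begin{equation}\label{DRO}
\hat G_n\in\arg\min_{G\in\cG_k}R_n(G),\qquad
R_n(G)=\sup_{\mathbb Q:\ \mathbb W_2(\Prob_n,\mathbb Q)\le\rho_n}
\E^{\mathbb Q}[-\log f_G(\xi)],
\end{equation}
where $\mathbb W_2$ is the Euclidean Wasserstein distance of order two. The
minimum is attained (Lemma \ref{lem:exist}), and $\hat G_n$ denotes any
measurable choice of minimizer. For $k=1$ and $n>d$ the objective involves
only two moments of $\mathbb Q$, and \eqref{DRO} is the estimator of
\cite{NKE}.

Write $f_\theta$ for a mixture with $k_0$ components, where $\theta$ collects
$k_0-1$ weights, the means and the covariances. Let $\theta_0$ correspond to
$G_0$, let $s=\nabla_\theta\log f_\theta|_{\theta_0}$, and let
$\cI=\E[s(\xi)s(\xi)^T]$. The \emph{oracle estimator} $\tilde\theta_n$
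maximizes $\sum_i\log f_\theta(\xi_i)$ over a small closed ball $U$ centered
at $\theta_0$. By classical likelihood theory it is efficient:
\begin{equation}\label{oracle}
\tilde\theta_n=\theta_0+\cI^{-1}\frac1n\sum_{i=1}^ns(\xi_i)+o_p(n^{-1/2}),
\qquad\sqrt n(\tilde\theta_n-\theta_0)\Rightarrow\mathcal N(0,\cI^{-1}).
\end{equation}

Keep the $k_0$ heaviest components of $\hat G_n$, renormalize their weights,
and label them so that the resulting parameter $\hat\theta_n$ is closest to
$\theta_0$. Let $\hat w_n$ be the total weight of the other components. We say
that the \emph{oracle property} holds if
\[
\hat w_n=o_p(n^{-1/2})\qquad\text{and}\qquad
\hat\theta_n-\tilde\theta_n=o_p(n^{-1/2}).
\]
In that case, discarding the components of weight below $n^{-1/2}$ recovers
$k_0$ with probability tending to one. Finally, put
$F_0=\int|\nabla f_0|^2/f_0$. Let $V$ be the direction in parameter space that
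adds the identity matrix to every covariance and leaves the weights and means
unchanged.

\begin{theorem}\label{thm:main}
Fix $G_0$ and $k\ge k_0$. If $\rho_n=O(n^{-1/2})$ and $\log(1/\rho_n)=o(n)$,
then
\[
\hat w_n=o_p(n^{-1/2})\qquad\text{and}\qquad
\hat\theta_n=\tilde\theta_n+\frac{2\rho_n}{\sqrt{F_0}}\,V+o_p(n^{-1/2}).
\]
\end{theorem}

\begin{theorem}\label{thm:iff}
Fix $d$ and a deterministic sequence $\rho_n>0$. The oracle property holds for
every finite Gaussian mixture $G_0$ and every fixed $k\ge k_0$ if and only if
\eqref{window} holds.
\end{theorem}

\begin{theorem}\label{thm:grow}
Fix $G_0$, let $k=k_n\ge k_0$, and put $L_n=\log(1/\rho_n)$. Suppose that
\[
k_n\log n=o(\sqrt n),\qquad L_n/(k_n\log n)\to\infty,\qquad L_n=o(n).
\]
Then the oracle property holds. More precisely,
\[
\hat w_n=O_p\Big(\frac{k_n}n\Big),\qquad
\hat\theta_n-\tilde\theta_n=O_p\Big(\frac{k_n\log n}n\Big),\qquad
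\int f_0\log\frac{f_0}{f_{\hat G_n}}=O_p\Big(\frac{k_n}n\Big).
\]
\end{theorem}

\textbf{Remark:} For one Gaussian, $F_0=\mathrm{tr}(\Sigma_0^{-1})$, and the
shift in Theorem \ref{thm:main} is the one in Lemma 1 of \cite{BS}. The last
quantity in Theorem \ref{thm:grow} is then half the Stein loss. Theorem
\ref{thm:grow} shows that the single choice $k_n=\lceil n^{1/3}\rceil$,
$\rho_n=e^{-\sqrt n}$ is efficient at every finite Gaussian mixture.

\textbf{Remark:} The results are pointwise in $G_0$. This is unavoidable,
since minimax rates for mixtures are slower than $n^{-1/2}$; see \cite{HK}
and, for unknown covariances, \cite{new1,new2}. We do not address how to
compute a global minimizer. We also do not rank the sizes in \eqref{window} at
second order, so we claim no analogue of the constant $\rho_*$.

\section{Proofs of the Theorems}\label{sec:proofs}

We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. A \emph{submixture} is a Gaussian
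mixture whose weights sum to at most one. The constants $c,C>0$ do not depend
on $n$ and may change from line to line. In asymptotic arguments, inequalities
are meant for large $n$, and ``w.h.p.'' means with probability tending to one.

\subsection{Auxiliary Results}

For a continuous function $f\ge0$ and $t>0$, define
\[
\cE_tf(x)=\inf_yf(y)\,e^{|y-x|^2/(2t)},\qquad
\Lambda_t(f)=\sum_{i=1}^n\log\cE_tf(\xi_i).
\]
The operator $\cE_t$ is monotone and positively homogeneous, and
$\cE_tf\le f$. Integrating $f(y)\ge\cE_tf(x)e^{-|y-x|^2/(2t)}$ gives
\begin{equation}\label{cap}
\cE_tf(x)\le(2\pi t)^{-d/2}\int f,\qquad
\text{with equality for }f=\varphi(\cdot\,;x,tI).
\end{equation}
If the infimum defining $\cE_tf(x)$ is attained at $y$, then for every $g$
\begin{equation}\label{ratio}
\cE_tg(x)/\cE_tf(x)\le g(y)/f(y).
\end{equation}
For a continuous loss $\ell$, strong duality \cite{BM,GK} states that the
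supremum of $\E^{\mathbb Q}\ell$ over the ball in \eqref{DRO} equals
$\inf_{\gamma\ge0}\{\gamma\rho_n^2+n^{-1}\sum_i\sup_y[\ell(y)-\gamma|y-\xi_i|^2]\}$.
With $\gamma=1/(2t)$ this reads
\[
R_n(G)=\inf_{t>0}\Psi(G,t),\qquad
\Psi(G,t)=\frac{\rho_n^2}{2t}-\frac1n\Lambda_t(f_G).
\]

\begin{lemma}\label{lem:exist}
The minimum in \eqref{DRO} is attained. For every minimizer $\hat G_n$ there
is $\hat t>0$ such that $(\hat G_n,\hat t)$ minimizes $\Psi$. If $\rho_n\le1$,
then w.h.p.\ $c\rho_n^4\le\hat t\le C\rho_n$, with $c,C$ independent of $k$.
\end{lemma}

From now on $\hat f=f_{\hat G_n}$ and $t=\hat t$. In particular,
\begin{equation}\label{opt}
\Lambda_t(\hat f)\ge\Lambda_t(f_G)\qquad\text{for all }G\in\cG_k.
\end{equation}
The next lemma collects standard facts about Gaussian mixtures.

\begin{lemma}\label{lem:regular}
If $U$ is small enough, the following hold.
\begin{itemize}
\item[(1)] Uniformly in $\theta\in U$, we have
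$\nabla_x^2\log f_\theta\succeq-CI$, $|\nabla_x\log f_\theta|\le C(1+|x|)$ and
$\|\nabla_x^2\log f_\theta\|+|\nabla_\theta\log f_\theta|\le C(1+|x|^2)$.
Every derivative of $\log f_\theta(x)$ in $(\theta,x)$ grows at most
polynomially in $x$.
\item[(2)] We have $\cI\succ0$ and $h(f_\theta,f_0)\ge c|\theta-\theta_0|$ on
$U$. W.h.p.,
$\sum_i\log(f_\theta/f_{\tilde\theta_n})(\xi_i)\le-cn|\theta-\tilde\theta_n|^2$
for all $\theta\in U$.
\item[(3)] If submixtures with a bounded number of components converge to
$f_0$ in $h$, then their mixing measures $\sum_jw_j\delta_{(\mu_j,\Sigma_j)}$
converge weakly to that of $G_0$.
\end{itemize}
\end{lemma}

For a large constant $C_0$, let
\[
\cX=\{x:\ |x|\le C_0\sqrt{\log n},\ f_0(x)\ge n^{-1}(\log n)^{-d}\},
\]
and let $\cX^+$ be its $(1/\log n)$-neighborhood. Then
$\Prob(\xi\notin\cX)=o(1/n)$, so we may assume that all samples lie in $\cX$.
By Lemma \ref{lem:regular}(1), $f_0$ changes by a factor $1+o(1)$ over
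distances $O(1/\log n)$ in any ball $\{|x|\le C\sqrt{\log n}\}$.

An \emph{$\eps$-slab} is the set of points within distance $\eps$ of a
hyperplane. A component is \emph{$\eps$-narrow} if the smallest eigenvalue of
its covariance is at most $(\eps/\log n)^2$. Put
$\delta_n=\exp(-(\log n)^2/5)$.

\begin{lemma}\label{lem:slab}
Let $n^{-d-2}\le\eps\le1$.
\begin{itemize}
\item[(1)] The density of an $\eps$-narrow component is at most $\delta_n$
outside an $\eps$-slab, which we call its slab.
\item[(2)] Suppose that $\Prob(\xi\in D)\le p$ and $\Prob(\xi\in D\cap S)\le q$
for every $2(d+1)\eps$-slab $S$. Then, with probability at least
$1-(np)^dnq$, every $2\eps$-slab contains at most $d$ samples from $D$.
\end{itemize}
\end{lemma}

We use two likelihood ratio bounds. The first is a standard bracketing
estimate in the style of \cite{WS}.

\begin{lemma}\label{lem:sieve}
Let $k\le n$. W.h.p., every submixture $g$ with at most $2k$ components, all
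of whose covariances are $\succeq n^{-2d-5}I$, satisfies
\[
\sum_i\log\frac g{f_0}(\xi_i)\le Ck\log n-n\Big(h^2(g,f_0)+1-\int g\Big).
\]
\end{lemma}

The second bound must be $o(\log n)$, so it needs a sharper tool. Call a
family of functions \emph{definable} if its subgraphs form a family definable
in the real field with exponentiation. Such a family has finite VC dimension
\cite{Wilkie,Laskowski}. Corollary 5.1 of \cite{CCK} then gives the following
inequality. Let $\psi$ range over a pointwise separable subset of a definable
family, with $|\psi|\le\min\{H,B\}$ for a function $H$ and a constant $B$, and
with $\E\psi^2\le\sigma^2$. Then
\begin{equation}\label{maximal}
\E\sup_\psi\Big|\sum_i(\psi(\xi_i)-\E\psi)\Big|
\le C\big(\sqrt{n\sigma^2\Gamma}+B\Gamma\big),\qquad
\Gamma=\log\Big(e+\frac{(\E H^2)^{1/2}}\sigma\Big),
\end{equation}
where $C$ depends only on the family. The families below are built from
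mixtures with a fixed number of components by arithmetic, $\exp$, $\log$,
inequalities and minimization. Thresholds that depend on $n$ are treated as
parameters, so $C$ does not depend on $n$. Separability follows from
continuity in the remaining parameters. The use of a small envelope $H$ to
reduce the logarithm follows \cite{GKolt}.

For small $\tau>0$, let $T_\tau x$ be the point attaining $\cE_\tau f_0(x)$.
By Lemma \ref{lem:regular}(1) it is unique, and
\begin{equation}\label{shift}
T_\tau x=x-\tau\nabla\log f_0(T_\tau x),\qquad|T_\tau x-x|\le C\tau(1+|x|).
\end{equation}

\begin{lemma}\label{lem:LR}
Fix $k$ and $A$, and let $B_n\ge1$. Let $f$ range over a deterministic subset
of $\{f_G:G\in\cG_k\}$, which may depend on $n$, and let
$0<\tau\le An^{-1/2}$. Suppose that
$\min\{|(f/f_0)(T_\tau x)-1|,B_n\}\le H_n(x)$ for all such $f,\tau$ and all
$x\in\cX$. Then
\[
\sup_{f,\tau}\Big\{\sum_i\min\Big\{\log\frac f{f_0}(T_\tau\xi_i),B_n\Big\}
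+\frac n{32}h^2(f,f_0)\Big\}=O_p\big(B_n\log(e+n\E H_n^2)\big).
\]
\end{lemma}

\subsection{Development of the Proof of Theorem \ref{thm:grow}}

We begin with this theorem because the mechanism is simplest for very small
sizes. Put $\eps=n^{-d-2}$. Write $\hat f=g_1+u_1$, where $u_1$ collects the
$\eps$-narrow components and $g_1$ the other $r$ components. Let $w=\int u_1$.
One-dimensional marginals of $f_0$ have uniformly bounded densities. Hence
Lemma \ref{lem:slab}(2) with $D=\R^d$ shows that w.h.p.\ every $2\eps$-slab
contains at most $d$ samples. Let $S$ be the set of indices of samples in the
doubled slabs of the narrow components, so that $|S|\le dk$.

Let $f\ge f_\theta/2$ be a mixture, where $\theta\in U$. Then
$\log f(y)\ge-C\log n-C|y-\xi_i|^2$. By \eqref{cap} and Lemma \ref{lem:exist},
$\cE_tf(\xi_i)$ is attained at a point $y_i$ with
$|y_i-\xi_i|^2\le C\rho_nL_n$. This is smaller than every power of $n$. In
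particular, $u_1(y_i)\le\delta_n$ for $i\notin S$. We use these points for
each of the three competitors below.

\emph{Step 1: $r=k_0$.} Form a competitor $f'$ as follows. Give weight $1/n$
to each narrow component, after discarding $k_0-r$ of them if $r<k_0$. If
$r>k_0$, also give weight $1/n$ to $\varphi(\cdot\,;\xi_*,tI)$, for one index
$*\notin S$. Give the remaining weight, which is at least $1-k/n$, to $f_0$.
Then $f'$ has at most $k$ components. Put $g^+=(1-1/n)g_1+f_0/n$ and
\[
\Delta_i=\log\frac{\cE_t\hat f(\xi_i)}{\cE_tf'(\xi_i)}
-\log\frac{g^+}{f_0}(\xi_i).
\]
For $i\notin S$ we have $\cE_t\hat f(\xi_i)\le g^+(\xi_i)/(1-1/n)$ and
$\cE_tf'(\xi_i)\ge(1-k/n)f_0(y_i)$, so $\Delta_i\le Ck/n$. For $i=*$, the
equality in \eqref{cap} gives $\Delta_*\le\log(Cnt^{d/2})\le-L_n/3$.

For $i\in S$ we use $g^+/f_0\ge1/n$. If $\xi_i$ avoids the doubled slabs of
the discarded components, then $\hat f(y_i)\le n^Cf'(y_i)$, because
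$g_1\le n^C$ and $f'(y_i)\ge n^{-2}$. So $\Delta_i\le C\log n$ by
\eqref{ratio}. At most $d(k_0-r)_+$ indices remain, and for them
$\Delta_i\le CL_n$ by \eqref{cap}.

Now sum over $i$, use \eqref{opt}, and apply Lemma \ref{lem:sieve} to $g^+$.
Since $h^2(g^+,g_1)\le2/n$, w.h.p.
\begin{equation}\label{count}
\frac n2\big(h^2(g_1,f_0)+w\big)\le
Ck\log n+CL_n\mathbb I(r<k_0)-\frac{L_n}3\mathbb I(r>k_0).
\end{equation}
The left side is nonnegative and $k\log n=o(L_n)$, so $r\le k_0$. As
$L_n=o(n)$, we also get $h(g_1,f_0)\to0$. Lemma \ref{lem:regular}(3) now forces
$r=k_0$, $w=\hat w_n$ and $g_1=(1-w)f_{\hat\theta_n}$, with $\hat\theta_n$
consistent. By \eqref{count} and Lemma \ref{lem:regular}(2),
$w+|\hat\theta_n-\theta_0|^2\le Ck\log n/n$.

\emph{Step 2: the parameters.} Take $f'=(1-w)f_{\tilde\theta_n}+u_1$, and put
$q=f_{\hat\theta_n}/f_{\tilde\theta_n}$ and
$\eta=|\hat\theta_n-\tilde\theta_n|$. On $\cX^+$ we have
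$|\log q|\le C\eta\log n=o_p(1)$. For $i\notin S$,
$\log(\hat f/f')(y_i)\le\log q(\xi_i)+n^{-3}$. For $i\in S$,
\[
\log(\hat f/f')(y_i)\le\log^+q(y_i)\le\log q(\xi_i)+C\eta\log n.
\]
Thus \eqref{ratio}, \eqref{opt} and Lemma \ref{lem:regular}(2) give
$cn\eta^2\le Ck\eta\log n+n^{-2}$, whence $\eta\le Ck\log n/n$.

\emph{Step 3: the spare weight.} Take $f'=(1-w/2)f_{\hat\theta_n}+u_1/2$. Then
$\log(\hat f/f')(y_i)$ is at most $-w/2+n^{-3}$ for $i\notin S$, and at most
$\log2$ for $i\in S$. So \eqref{ratio} and \eqref{opt} give $w\le Ck/n$.
Finally,
\[
\int f_0\log(f_0/\hat f)\le-\log(1-w)+C|\hat\theta_n-\theta_0|^2=O_p(k/n).
\]
This proves Theorem \ref{thm:grow}.\qed

\subsection{Development of the Proof of Theorem \ref{thm:main}}

Every subsequence has a further subsequence along which
$\log(1/\rho_n)/\log n$ either tends to infinity or stays bounded. Theorem
\ref{thm:grow}, whose proof applies along subsequences, covers the first case.
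In the second, Lemma \ref{lem:exist} provides a constant $A$ such that w.h.p.
\[
n^{-A}\le t\le An^{-1/2}.
\]
The reward for collapsing is now only of order $\log n$, and a narrow
component may cover many samples. We must show that such components hardly
interact with the others. Put $Y_i=T_t\xi_i$.

\emph{Step 1: a density bound.} We have
$\cE_tf_0(\xi_i)\ge f_0(Y_i)\ge n^{-2}$. So \eqref{cap} and \eqref{ratio} give
\[
\log\frac{\cE_t\hat f(\xi_i)}{\cE_tf_0(\xi_i)}
\le\min\Big\{\log\frac{\hat f}{f_0}(Y_i),\,C\log n\Big\}.
\]
Lemma \ref{lem:LR} with $H_n=B_n=C\log n$, together with \eqref{opt}, yields
\begin{equation}\label{coarse}
0\le\Lambda_t(\hat f)-\Lambda_t(f_0)
\le O_p(\log^2n)-\frac n{32}h^2(\hat f,f_0).
\end{equation}
In particular, $h^2(\hat f,f_0)\le(\log n)^3/n$ w.h.p.

\emph{Step 2: a gap between scales.} Given $a>0$, we will choose
$\beta=\beta(a)>a$ and put
\[
\zeta=(\log n)^{-\beta},\qquad\eps=\zeta^{2d+3}.
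\]
Call a component \emph{wide} if its covariance is $\succeq(\log n)^{-a}I$, and
\emph{narrow} if it is $\eps$-narrow. Define $a_0=1$ and
$a_{l+1}=2+2(2d+3)\beta(a_l)$. The $k+1$ intervals
$((\log n)^{-a_{l+1}},(\log n)^{-a_l})$, $0\le l\le k$, are disjoint. One of
them therefore contains the smallest eigenvalue of none of the $k$ fitted
covariances. As there are finitely many cases, it suffices to fix $a$ and work
on the event that every component is wide or narrow.

Below, $K$ denotes a power $(\log n)^C$ that may change from line to line.
\emph{Its exponent may depend on $a$ but not on $\beta$.} We choose $\beta$ so
large that $K\sqrt\zeta\to0$ for each of the finitely many $K$ that occur.

Write $\hat f=g_1+u_1$ for the wide and narrow parts, and put $w=\int u_1$.
Let $\cA$ be the union of the slabs of the narrow components, so that
$u_1\le\delta_n$ off $\cA$. Put
\[
\omega=(nf_0)^{-1/2}.
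\]
On $\cX^+$ we have $cn^{-1/2}\le\omega\le K$.

\emph{Step 3: the two parts are separately small perturbations.} We claim that
\begin{equation}\label{pointwise}
|g_1-f_0|+|\nabla(g_1-f_0)|\le K\omega f_0\qquad\text{on }\cX^+.
\end{equation}
Fix $x\in\cX^+$. Let $Q$ be the cube of side $(\log n)^{-1-a}$ centered at
$x$, and let $M=\sup_Q|g_1-f_0|$. By Fourier inversion, derivatives of order
$N$ of a wide component, taken along unit vectors, are at most
$\sigma^{-d-N}(N+d)^{N/2}$ in absolute value, where $\sigma^2=(\log n)^{-a}$.
Hence the Taylor polynomial of degree $\lceil\log n\rceil$ approximates
$g_1-f_0$ and its gradient within $n^{-3}$ on $Q$. Markov's inequality for
polynomials bounds each partial derivative of a polynomial of degree $N$ on a
cube of side $\ell$ by $2N^2/\ell$ times its supremum. It follows that
\[
\sup_Q|\nabla(g_1-f_0)|\le K(M+n^{-3}).
\]
If $M\le n^{-2}$, this proves \eqref{pointwise}. Otherwise $|g_1-f_0|\ge M/2$
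on a subset of $Q$ of volume at least $1/K$. The set $\cA\cap Q$ has volume at
most $C\eps$, so $|\hat f-f_0|\ge M/3$ on at least half of that subset. Using
$(\sqrt{\hat f}-\sqrt{f_0})^2\ge(\hat f-f_0)^2/(4f_0+2|\hat f-f_0|)$ and Step
1, we obtain $\min\{M^2/f_0(x),M\}\le K/n$. Since $nf_0(x)\ge1/K$, this gives
$M\le K\sqrt{f_0(x)/n}$, and \eqref{pointwise} follows.

By \eqref{pointwise}, $\cX^+$ contributes at most $K/n$ to $h^2(g_1,f_0)$. Its
complement contributes at most
$\int_{\cX^c}(\hat f+f_0)\le2h^2(\hat f,f_0)+3\Prob(\xi\notin\cX)$. Hence
$h^2(g_1,f_0)\le K/n$.

Now put $b=\sqrt{f_0+u_1}-\sqrt{f_0}$. Adding $u_1$ to both arguments does not
increase $h$, so $\|b\|_2\le h(f_0,g_1)+h(\hat f,f_0)\le K/\sqrt n$. The set
$\cA\cap\cX^+$ has volume at most $K\eps$, and $b\le\sqrt{\delta_n}$ off
$\cA$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{mass}
\int_{\cX^+}b\le\frac{K\zeta}{\sqrt n},\qquad
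w=\int\big(b^2+2b\sqrt{f_0}\big)\le\frac{K\zeta}{\sqrt n}=o(n^{-1/2}).
\end{equation}
In the second bound, the integral of $b\sqrt{f_0}$ off $\cX^+$ is at most
$\|b\|_2\Prob(\xi\notin\cX)^{1/2}$.

Write $\hat f=(1-w)(g+u)$, where $g=g_1/(1-w)$ is a probability density. Then
$h(g,f_0)\le K/\sqrt n$, and on $\cX^+$
\begin{equation}\label{gbounds}
|g/f_0-1|+|\nabla(g/f_0)|\le K\omega,\qquad g/f_0\ge n^{-o_p(1)}.
\end{equation}
For the last bound, apply Lemma \ref{lem:regular}(3) to $\hat f$. The fitted
components near a true component are wide, and their total weight tends to its
weight. So $g(y)\ge f_0(y)\exp(-o_p(1)(1+|y|^2))$.

\emph{Step 4: properties of the sample.} Put $\omega_i=\omega(\xi_i)$, and
call $\xi_i$ a \emph{tail point} if $\omega_i>\zeta$ and a \emph{bulk point}
otherwise. Let $\kappa_i=\min\{1,(b/\sqrt{f_0})(Y_i)\}$. The following hold
w.h.p.
\begin{itemize}
\item[(a)] $\sum_i\omega_i^2\le K$. Hence there are at most $K/\zeta^2$ tail
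points.
\item[(b)] Every $2\eps$-slab contains at most $d$ tail points, and there are
more than $kd$ tail points.
\item[(c)] $\sum_{\rm bulk}\kappa_i\omega_i\le K\zeta$ and
$\sum_i\kappa_i\le K\zeta\sqrt n$.
\end{itemize}
Part (a) follows from $n\E[\omega^2\mathbb I_{\cX}]=\mathrm{vol}(\cX)\le K$.

For (b), we have $f_0<1/(n\zeta^2)$ on $D=\{x\in\cX:\omega(x)>\zeta\}$. Lemma
\ref{lem:slab}(2) then has failure probability at most
$K\zeta^{-2d-2}\eps=K\zeta$. Next, choose a point where $f_0=1/(2n\zeta^2)$.
Every sample within distance $1/\log n$ of it is a tail point. The number of
such samples is binomial, with mean at least $1/(K\zeta^2)\to\infty$.

For (c), consider the functions
\[
x\mapsto\mathbb I(x\in\cX,\ \omega(x)\le\zeta)\,\omega(x)
\min\{1,(b/\sqrt{f_0})(T_\tau x)\},
\]
where $\tau\le An^{-1/2}$ and $b$ comes from any submixture with at most $k$
components that satisfies the first bound in \eqref{mass}. They take values in
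$[0,\zeta]$. The density of $T_\tau\xi$ is at most $2f_0$ on $\cX^+$, by
\eqref{ptau} in the appendix. So their means are at most
$Cn^{-1/2}\int_{\cX^+}b\le K\zeta/n$. Inequality \eqref{maximal}, with
$H=B=\zeta$ and $\sigma^2=K\zeta^2/n$, gives the first bound in (c). The
second follows from the first, from $\omega_i\ge cn^{-1/2}$, and from (a).

\emph{Step 5: the narrow part can be ignored.} We show that, uniformly over
$|\theta-\theta_0|\le n^{-1/2}\log n$,
\begin{equation}\label{key}
\Lambda_t(g+u)-\Lambda_t(f_\theta+u)\le
\sum_i\log\frac g{f_\theta}(Y_i)+kd\sup_{\cX^+}\log^+\frac{f_\theta}g+o_p(1).
\end{equation}
On $\cX^+$ we have $|f_\theta/f_0-1|+|\nabla(f_\theta/f_0)|\le K/\sqrt n$.
Hence \eqref{gbounds} also holds for $q=g/f_\theta$ in place of $g/f_0$.

Let $y_i$ attain $\cE_t(f_\theta+u)(\xi_i)$. Thus $y_i$ minimizes
$\Phi_i+\log(1+u/f_\theta)$, where
$\Phi_i(y)=\log f_\theta(y)+|y-\xi_i|^2/(2t)$. We have
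$\nabla^2\Phi_i\succeq I/(2t)$. By \eqref{shift},
$|\nabla\Phi_i(Y_i)|=|\nabla\log(f_\theta/f_0)(Y_i)|\le K/\sqrt n$. Therefore
\[
\Phi_i(y)-\Phi_i(Y_i)\ge|y-Y_i|^2/(8t)-1/n\qquad\text{for all }y.
\]
The minimum of $\Phi_i+\log(1+u/f_\theta)$ exceeds $\Phi_i(Y_i)$ by at most
$\log(1+u/f_\theta)(Y_i)\le8(b/\sqrt{f_0})(Y_i)$. By \eqref{cap}, it also
exceeds it by at most $C\log n$. Consequently
\begin{equation}\label{move}
\frac{|y_i-Y_i|^2}{8t}+\log\Big(1+\frac u{f_\theta}\Big)(y_i)
\le C\kappa_i\log n+\frac1n.
\end{equation}
With (c) and $t\le An^{-1/2}$, this gives
\begin{equation}\label{move2}
\max_i|y_i-Y_i|\le n^{-1/5},\qquad\sum_i|y_i-Y_i|^2\le K\zeta.
\end{equation}
Put $r_i=(u/(f_\theta+u))(y_i)$. By \eqref{move},
$r_i\le C\kappa_i\log n+1/n$. By \eqref{ratio}, the left side of \eqref{key}
is at most
\begin{equation}\label{split}
\sum_i\log q(y_i)+\sum_i\log\Big(1+r_i\Big(\frac1{q(y_i)}-1\Big)\Big).
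\end{equation}

In the first sum we replace $y_i$ by $Y_i$. Near a bulk point, $q\ge1/2$ and
$|\nabla\log q|\le K\omega_i$. By (a), \eqref{move2} and the Cauchy--Schwarz
inequality, the bulk points cause a total error of at most $K\sqrt\zeta$. Near
a tail point, $|\nabla\log q|\le Kn^{o_p(1)}$. So the tail points cause a
total error of at most $K\zeta^{-2}n^{-1/5+o_p(1)}$. Both errors are $o_p(1)$.

In the second sum of \eqref{split}, the bulk points contribute at most
$K\sum_{\rm bulk}r_i\omega_i\le K\zeta$, by (c). A tail point with
$y_i\notin\cA$ has $r_i\le n^{-3}$ and $1/q(y_i)\le n$, so these points
contribute at most $1/n$. If $y_i\in\cA$, then $\xi_i$ lies in one of at most
$k$ doubled slabs. By (b), there are at most $kd$ such tail points, and each
contributes at most $\log^+(1/q(y_i))$. This proves \eqref{key}.

\emph{Step 6: exactly $k_0$ components are wide.} Apply Lemma \ref{lem:LR} to
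the mixtures that satisfy the first bound in \eqref{gbounds}. They have
$g/f_0\le K$ on $\cX^+$, so truncation at $B_n=C\log\log n$ has no effect. We
may take $H_n=K\omega\mathbb I_{\cX}$, for which $n\E H_n^2\le K$. Hence
$\sum_i\log(g/f_0)(Y_i)\le O_p((\log\log n)^2)$. Now \eqref{key} with
$\theta=\theta_0$, and the last bound in \eqref{gbounds}, give
\begin{equation}\label{nogain}
\Lambda_t(\hat f)\le\Lambda_t\big((1-w)(f_0+u)\big)+o_p(\log n).
\end{equation}
Suppose that more than $k_0$ components are wide. Then $u$ has at most
$k-k_0-1$ components. By (b) there is a tail point $\xi_*\notin\cA$, and
\[
f'=\Big(1-\frac1n\Big)(1-w)(f_0+u)+\frac1n\varphi(\cdot\,;\xi_*,tI)
\]
is a mixture with at most $k$ components. We have
$\cE_t(f_0+u)(\xi_*)\le(f_0+u)(\xi_*)\le2/(n\zeta^2)$, whereas
$\cE_tf'(\xi_*)\ge(2\pi t)^{-d/2}/n$. At the other samples, the factor $1-1/n$
costs at most $1$ in total. Therefore
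\[
\Lambda_t(f')-\Lambda_t\big((1-w)(f_0+u)\big)
\ge\log\frac{\zeta^2}{2(2\pi t)^{d/2}}-1\ge\frac15\log n.
\]
W.h.p.\ this is incompatible with \eqref{opt} and \eqref{nogain}. So at most
$k_0$ components are wide. By Lemma \ref{lem:regular}(3) there are exactly
$k_0$, we have $g=f_{\hat\theta_n}$ and $w=\hat w_n$, and $\hat\theta_n$ is
consistent. The first assertion of the theorem is now \eqref{mass}. Lemma
\ref{lem:regular}(2) also gives $|\hat\theta_n-\theta_0|\le K/\sqrt n$.

\emph{Step 7: the expansion.} Put
$\theta^*=\theta_0+\cI^{-1}n^{-1}\sum_is(\xi_i)+2tV$ and
$\ell_n(\theta)=\sum_i\log f_\theta(Y_i)$. The mixture $(1-w)(f_{\theta^*}+u)$
has $k$ components, and $f_{\theta^*}/f_{\hat\theta_n}\to1$ uniformly on
$\cX^+$. So \eqref{opt} and \eqref{key} give
\begin{equation}\label{nearmax}
\ell_n(\hat\theta_n)\ge\ell_n(\theta^*)-o_p(1).
\end{equation}
The heat equation for Gaussian densities says that the Laplacian of $f_0$ is
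$\Delta f_0=2f_0\,s^TV$. Integration by parts gives
$-\E[\nabla_xs\,\nabla\log f_0]=\int s\,\Delta f_0=2\cI V$. Hence, by
\eqref{shift} and Lemma \ref{lem:regular}(1),
\[
\nabla\ell_n(\theta_0)
=\sum_is(\xi_i)-t\sum_i(\nabla_xs\,\nabla\log f_0)(\xi_i)+O(Knt^2)
=n\cI(\theta^*-\theta_0)+O_p(K).
\]
Similarly, $\nabla^2\ell_n(\theta)=-n\cI+O_p(K\sqrt n)$ uniformly over
$|\theta-\theta_0|\le K/\sqrt n$. Thus
\[
\ell_n(\hat\theta_n)-\ell_n(\theta^*)
=-\frac n2(\hat\theta_n-\theta^*)^T\cI(\hat\theta_n-\theta^*)+o_p(1).
\]
With \eqref{nearmax} and \eqref{oracle}, we obtain
$\hat\theta_n=\tilde\theta_n+2tV+o_p(n^{-1/2})$.

It remains to identify $t$. Put $\tau_0=\rho_n/\sqrt{F_0}$; we may assume that
$\tau_0\le An^{-1/2}$. By \eqref{shift}, uniformly over $\tau\le An^{-1/2}$,
\[
\Lambda_\tau(f_0)=\sum_i\log f_0(\xi_i)-n\tau F_0/2+O_p(K).
\]
Insert this and \eqref{coarse} into $\Psi(\hat G_n,t)\le\Psi(G_0,\tau_0)$. The
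result is
\[
\frac{F_0(t-\tau_0)^2}{2t}
=\frac{\rho_n^2}{2t}+\frac{tF_0}2-\rho_n\sqrt{F_0}\le O_p(K/n).
\]
So $t=\tau_0+o_p(n^{-1/2})$, which completes the proof.\qed

\subsection{Development of the Proof of Theorem \ref{thm:iff}}

Sufficiency follows from Theorem \ref{thm:main}. For necessity, first take
$k=k_0=1$ and let $(\mu,\Sigma)$ be the estimator. Minimality along the ray
$\alpha\mapsto(\mu,\alpha\Sigma)$ gives
$\sup_{\mathbb Q}\E^{\mathbb Q}[(\xi-\mu)^T\Sigma^{-1}(\xi-\mu)]=d$. Put
$v^2=n^{-1}\sum_i|\xi_i-\mu|^2$. Dilating $\Prob_n$ about $\mu$ by the factor
$1+\rho_n/v$ gives a feasible $\mathbb Q$. Hence
\[
d\ge\Big(1+\frac{\rho_n}v\Big)^2
\frac1n\sum_i(\xi_i-\mu)^T\Sigma^{-1}(\xi_i-\mu).
\]
Under the oracle property, $(\mu,\Sigma)$ is within $o_p(n^{-1/2})$ of the
sample mean and covariance. The average above is then $d+o_p(n^{-1/2})$, and
$v=O_p(1)$. This forces $\sqrt n\rho_n\to0$.

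Next suppose that $\log(1/\rho_n)\ge c_1n$ along a subsequence, with $c_1>0$.
Let $\varphi_*$ be the standard normal density. Take $k=k_0=2$ and choose
$G_0$ with $\int f_0\log(f_0/\varphi_*)<c_1/4$. Let $G'$ have density
$(1-1/n)\varphi_*+n^{-1}\varphi(\cdot\,;\xi_1,\rho_nI)$. For $\tau<1$ we have
$\cE_\tau\varphi_*(x)=(2\pi)^{-d/2}e^{-|x|^2/(2-2\tau)}$. Using this at
$\xi_2,\dots,\xi_n$ and \eqref{cap} at $\xi_1$, we get
\[
R_n(G')\le\Psi(G',\rho_n)\le-\E\log\varphi_*-\frac{c_1}2+o_p(1)
\le-\E\log f_0-\frac{c_1}4+o_p(1).
\]
On the other hand, a mixture with parameter $\theta\in U$ has robust objective
at least $-n^{-1}\sum_i\log f_\theta(\xi_i)$. By the uniform law of large
numbers, this is at least $-\E\log f_0-o_p(1)$ throughout $U$. So
$\hat\theta_n\notin U$ w.h.p.\ along the subsequence, and the estimator is not
even consistent.\qed

\appendix
\numberwithin{equation}{section}
\section{Proofs of Auxiliary Results}

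\subsection{Proof of Lemma \ref{lem:exist}}

Here $t$ is a free variable, $\rho=\rho_n$ and $m=n^{-1}\sum_i|\xi_i|^2$. By
\eqref{cap}, and by comparison with the standard normal,
\begin{equation}\label{Psibounds}
\Psi(G,t)\ge\frac{\rho^2}{2t}+\frac d2\log(2\pi t),\qquad
\inf\Psi\le\frac d2\log(2\pi)+\frac{(\sqrt m+\rho)^2}2.
\end{equation}
So $\inf\Psi$ is finite. Put $\alpha=\min\{\rho,1\}$. Given $G$, define
$G'\in\cG_k$ by $f_{G'}(z)=(1+\alpha)^df_G((1+\alpha)z)$. Since
$|(1+\alpha)z-x|^2\le8|z-x|^2+2\alpha^2|x|^2$, we have
\[
\cE_tf_G(x)\le(1+\alpha)^{-d}e^{\alpha^2|x|^2/t}\,\cE_{t/8}f_{G'}(x).
\]
Therefore $\Psi(G',t/8)\le\Psi(G,t)+(4\rho^2+\alpha^2m)/t-\alpha/2$. Together
with \eqref{Psibounds}, this shows that $\Psi(G,t)\le\inf\Psi+\alpha/4$ implies
\[
t\le4(4\rho^2+\alpha^2m)/\alpha,\qquad
\rho^2/t\le d\log(1/t)+(\sqrt m+\rho)^2+1.
\]
Thus $t$ lies in a compact subset of $(0,\infty)$. If $\rho\le1$ and $m\le C$,
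the first bound gives $t\le C\rho$. The second gives $\rho^2/t\le Ct^{-1/2}$,
so $t\ge c\rho^4$. The event $m\le C$ holds w.h.p.

Now take a minimizing sequence $(G_l,t_l)$. Along a subsequence, $t_l\to t>0$
and the weights converge. We may also assume that each component either
converges to a nondegenerate normal or tends to zero in measure on bounded
sets. Indeed, if its smallest eigenvalue tends to zero, use \eqref{slabbound}
below. Otherwise, if its parameters diverge, its density tends to zero locally
uniformly. Along a further subsequence, $f_{G_l}$ converges almost everywhere
to a submixture $f$. Then
$\limsup_l\cE_{t_l}f_{G_l}(x)\le f(y)e^{|y-x|^2/(2t)}$ for almost every $y$,
and by continuity for every $y$. Hence
$\Lambda_t(f)\ge\limsup_l\Lambda_{t_l}(f_{G_l})>-\infty$. So $f\ne0$, and
normalizing $f$ gives a minimizer of $\Psi$. The same argument with
$G_l=\hat G_n$ produces $\hat t$.\qed

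\subsection{Proof of Lemma \ref{lem:regular}}

(1) Let $\pi_j(x)$ be the posterior probability of component $j$, and put
$z_j=\Sigma_j^{-1}(\mu_j-x)$. Then $\nabla_x\log f_\theta=\sum_j\pi_jz_j$ and
$\nabla_x^2\log f_\theta=-\sum_j\pi_j\Sigma_j^{-1}+\mathrm{Cov}_\pi(z)$. Every
derivative of $\log f_\theta$ is a polynomial in $x$ and the $\pi_j$, with
coefficients bounded on $U$. For $\nabla_\theta\log f_\theta$ the degree in
$x$ is two.

(2) Suppose that $\sum_jp_j\varphi_j=0$ for distinct normal densities
$\varphi_j$ and polynomials $p_j$, not all zero. On a generic line, the
nonzero $p_j$ remain nonzero and the exponents differ by nonconstant
polynomials. One term then dominates at infinity, which is a contradiction.
This linear independence gives $\cI\succ0$, as well as identifiability of
finite Gaussian mixtures. Next,
$h^2(f_\theta,f_0)=\frac14(\theta-\theta_0)^T\cI(\theta-\theta_0)
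+o(|\theta-\theta_0|^2)$. Finally, by the uniform law of large numbers,
w.h.p.\ the log-likelihood has Hessian $\preceq-cnI$ on $U$ and
$\tilde\theta_n$ is interior.

(3) Pass to a subsequence along which the weights converge. A component with
positive limiting weight forms a tight sequence. Along a further subsequence
it converges weakly to a possibly degenerate normal law. The resulting mixture
has density $f_0$, so none of these laws is degenerate. Identifiability
determines the limit.\qed

\subsection{Proof of Lemma \ref{lem:slab}}

(1) Let $\lambda$ be the smallest eigenvalue of $\Sigma$, with unit
eigenvector $v$, and put $z=\eps^2/\lambda$. If $|v^T(y-\mu)|\ge\eps$, then
\begin{equation}\label{slabbound}
\varphi(y;\mu,\Sigma)\le\lambda^{-d/2}e^{-\eps^2/(2\lambda)}
=\eps^{-d}z^{d/2}e^{-z/2}.
\end{equation}
For $z\ge(\log n)^2$ and $\eps\ge n^{-d-2}$, this is at most $\delta_n$.

(2) Almost surely, any $d+1$ samples $x_0,\dots,x_d$ are affinely independent.
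Let $\lambda_0,\dots,\lambda_d$ be their barycentric coordinate functions.
Suppose that $|v^Tx_j-\gamma|\le2\eps$ for all $j$, where $|v|=1$. Since
$v=\sum_j(v^Tx_j-\gamma)\nabla\lambda_j$, some $j$ has
$1/|\nabla\lambda_j|\le2(d+1)\eps$. This quantity is the distance from $x_j$
to the hyperplane through the other $d$ points. Condition on those points and
take a union bound over ordered $(d+1)$-tuples. The probability is at most
$n^{d+1}p^dq$.\qed

\subsection{Proof of Lemma \ref{lem:sieve}}

For a large constant $C_1$, a component in this class with
$\|\Sigma\|\ge n^{C_1}$ or $|\mu|\ge n^{C_1}$ has density at most $n^{-4}$ on
$\cX$. The remaining parameters lie in a convex set of polynomial diameter, on
which the density is $n^C$-Lipschitz in the parameters. Discretize these
parameters and the weights. This yields at most $n^{Ck}$ functions $\psi\ge0$,
vanishing off $\cX$, such that every $g$ in the class satisfies
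$g\le\psi\le g+n^{-3}$ on $\cX$ for some $\psi$.

We have $\E\prod_i(\psi/f_0)^{1/2}(\xi_i)=(\int\sqrt{\psi f_0})^n$. By
Markov's inequality and a union bound, w.h.p.\ every $\psi$ satisfies
\[
\sum_i\log\frac\psi{f_0}(\xi_i)\le2n\Big(\int\sqrt{\psi f_0}-1\Big)+Ck\log n.
\]
It remains to note that $\int\sqrt{\psi f_0}\le\int\sqrt{gf_0}+1/n$ and
$2\int\sqrt{gf_0}=1+\int g-h^2(g,f_0)$.\qed

\subsection{Proof of Lemma \ref{lem:LR}}

For small $\tau$, the inverse of $T_\tau$ is
$y\mapsto y+\tau\nabla\log f_0(y)$. It is the gradient of a smooth strongly
convex function, hence a diffeomorphism. So $T_\tau\xi$ has density
$p_\tau(y)=f_0(y+\tau\nabla\log f_0(y))\det(I+\tau\nabla^2\log f_0(y))$. By
Lemma \ref{lem:regular}(1),
\begin{equation}\label{ptau}
\Big|\log\frac{p_\tau}{f_0}(y)\Big|\le C\tau(1+|y|^2),\qquad
\int\Big(\frac{p_\tau}{f_0}-1\Big)^2f_0\le C\tau^2.
\end{equation}

We use the midpoint device from the theory of maximum likelihood \cite{vdG}.
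Write $h=h(f,f_0)$ and $B=B_n$, and put
\[
z=\min\{f/f_0,e^B\},\qquad\psi_0=\log\frac{1+z}2,\qquad
\psi=\mathbb I_{\cX}\cdot(\psi_0\circ T_\tau).
\]
Then $\log z\le2\psi_0$ and $\psi_0\ge-1$. Also
$|\psi_0|\le\min\{B,|\sqrt z-1|\}$, so $|\psi|\le\min\{H_n,B\}$ and
$\int\psi_0^2f_0\le h^2$. By \eqref{ptau}, $\E\psi^2\le2h^2$. With
$\bar f=(f+f_0)/2$,
\[
\int\psi_0f_0\le2\Big(\int\sqrt{\bar ff_0}-1\Big)=-h^2(\bar f,f_0)\le-h^2/16.
\]
The Cauchy--Schwarz inequality and \eqref{ptau} now give
\[
\E\psi\le-h^2/16+Ch\tau+\Prob(\xi\notin\cX)\le-h^2/32+C/n.
\]
When all samples lie in $\cX$, the expression in braces in the lemma is
therefore at most
\begin{equation}\label{centered}
2\sum_i(\psi(\xi_i)-\E\psi)-nh^2/32+C.
\end{equation}
Put $\Gamma=\log(e+n\E H_n^2)$. For $x\ge1$ and $j\ge0$, define $h_j$ by
$nh_j^2=2^jxB\Gamma$. By \eqref{maximal},
\[
\E\sup_{h\le h_j}\Big|\sum_i(\psi(\xi_i)-\E\psi)\Big|
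\le C(2^jx)^{-1/2}\,nh_j^2.
\]
Outside an event of probability at most $Cx^{-1/2}$, each of these suprema is
at most $nh_j^2/128$. Then \eqref{centered} is at most $C$ when
$h_{j-1}<h\le h_j$, and at most $xB\Gamma+C$ when $h\le h_0$. Since $x$ is
arbitrary, the lemma follows.\qed

\end{document}
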